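# Detecting a Change in the Level of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two data sets share an unknown target function, but their noise variances and input distributions may differ. We determine the smallest change in noise variance that can be detected. If the target has smoothness $\beta$ and the ratio of the input densities has smoothness $\alpha$, then in $d$ dimensions the change can be estimated at the rate $N^{-1/2}$ if and only if $\alpha+2\beta\ge d/2$. This requires no smoothness of the densities themselves. Below the threshold we find the minimax rate up to a constant factor, for all $\alpha,\beta$ when one density is known or sufficiently smooth, and for $\alpha,\beta\le1$ when both are unknown and rough. The rate has three regimes. With unknown rough densities, whenever the noise level cannot be estimated at the rate $N^{-1/2}$, its change can be estimated polynomially faster than the level itself. The lower bound hides a third-order correlation across a chain of scales, and holds even for Gaussian noise.

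**Keywords:** Learning, Noise, Volatility, Covariate Shift, Variance Estimation, Minimax Rate.

## 1 Introduction

When a forecasting system starts making larger errors, there are two natural explanations. The data may have become noisier, or the inputs may have moved to a region where the system was never accurate. In a financial market the distinction matters, because only the first is a change in volatility.

Magdon-Ismail, Nicholson and Abu-Mostafa [1] proposed to detect such a change by estimating, in each period, the best error available to a learning model. That error is the noise variance plus the model's approximation error. If the second term is the same in both periods, it cancels. The idea suggests that a change in noise can be measured even when the target cannot be learned well. However, the approximation error depends on the input distribution, and so the cancellation is lost when the inputs drift.

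In this paper we determine how much of the cancellation can be recovered by any method. The error that remains is of third order, with one factor from the drift and two from the target. We construct estimators that exploit this, and we prove matching lower bounds. The resulting rates improve on those given by estimating the two variances separately [2], [3] and by second-order methods for covariate shift [4].

Section 2 describes the problem informally and section 3 states the results. Section 4 works out some examples, and section 5 compares the results with earlier work. Definitions and complete proofs are in the appendix.

## 2 Volatility from Period to Period

Let $x$ be a vector of indicators and $y=f(x)+\epsilon$ the quantity to be predicted. In period $a\in\{0,1\}$ the inputs have density $p_a$ and the noise has variance $\sigma_a^2$. We call $r=p_1/p_0$ the *drift*, and we want to know

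$$\Delta=\sigma_1^2-\sigma_0^2 .$$

Without drift, the difference of the two averages of $y^2$ estimates $\Delta$ at the rate $N^{-1/2}$, however irregular $f$ is. With drift, let $g$ be any hypothesis and $\hat r$ any guess for $r$ with $\int\hat r p_0=1$. Expanding the squares gives

$$\mathbb E_1\big[(y-g(x))^2\big]-\mathbb E_0\big[\hat r(x)(y-g(x))^2\big]=\Delta+\int (r-\hat r)(f-g)^2p_0 . \tag{1}$$

The last term is a product of three errors. By comparison, the estimate of a single variance has the bias $\int(f-g)^2p_a$, a product of two.

Identity (1) raises two questions. When does drift cost nothing in rate? When it does have a cost, what is the smallest change that can be detected? Substituting the best available learners into (1) does not answer either question, as we shall see.

## 3 Impact of Drift on Detection

### 3.1 The Detection Problem

We observe $N$ examples $(x,y)$ from each period, all independent, with $x\in[0,1]^d$. Fix $\alpha,\beta>0$ and $K\ge4$. The Hölder norm of order $t$ is written $\|\cdot\|_t$ (Definition A.1).

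**Definition 3.1** *The class $\mathcal P$ consists of the problems with*

$$K^{-1}\le p_0\le K,\qquad r\ge K^{-1},\qquad \|r\|_\alpha\le K,\qquad \|f\|_\beta\le K,$$

*whose noise in period $a$ satisfies $\mathbb E[\epsilon\mid x]=0$, $\mathbb E[\epsilon^2\mid x]=\sigma_a^2$ and $\mathbb E[\epsilon^4\mid x]\le K$.*

Apart from these conditions, the noise law may depend on $x$. If each example has its own variance, drawn independently of the input, then $\sigma_a^2$ is the mean variance in period $a$. For a subclass $\mathcal Q\subseteq\mathcal P$, the best attainable accuracy is

$$\mathcal R_N(\mathcal Q)=\inf_{\hat\Delta}\ \sup_{\mathcal Q}\ \big(\mathbb E(\hat\Delta-\Delta)^2\big)^{1/2}.$$

Constants $c,C>0$ depend only on $d$, $K$ and the smoothness parameters, and $N$ is assumed large.

### 3.2 Performance of the Best Detector

Define

$$S=\alpha+2\beta,\qquad \gamma_1=\beta+\max(\alpha,\beta),\qquad \gamma_2=\alpha+\beta+\frac{d+2\beta}{d+2},\qquad \gamma=\min(\gamma_1,\gamma_2),$$

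$$\theta=\min\left\{\frac12,\ \frac{S+\gamma}{d+2\gamma}\right\}. \tag{2}$$

**Theorem 3.2**

*(a) Fix any density $p_0$ with $K^{-1}\le p_0\le K$. Suppose that $p_0$ is known, that $\sigma_0^2=1$, and that the noise is Gaussian. For every test of $\Delta=0$ against $\Delta\ge cN^{-\theta}$, the two worst-case error probabilities over such problems in $\mathcal P$ sum to at least $0.9$.*

*(b) We have $cN^{-\theta}\le\mathcal R_N(\mathcal Q)\le CN^{-\theta}$ in each of the following cases.*

1. *$\mathcal Q$ consists of the problems in $\mathcal P$ with a given $p_0$.*
2. *$\mathcal Q$ consists of those with $\|p_0\|_s\le K$, where $s/(2s+d)>\theta$.*
3. *$\mathcal Q=\mathcal P$ and $\alpha,\beta\le1$.*
4. *$\mathcal Q=\mathcal P$ and $\alpha+2\beta\ge d/2$.*

The proof is in the appendix (Theorems B.2, B.3 and B.6). When $\alpha+2\beta<d/2$, the exponent takes three forms.

| Smoothness of the drift | $\theta$ |
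|---|---|
| $\alpha\ge\beta$ | $\dfrac{2\alpha+3\beta}{d+2\alpha+2\beta}$ |
| $\dfrac{d(\beta-1)}{d+2}\le\alpha\le\beta$ | $\dfrac{\alpha+4\beta}{d+4\beta}$ |
| $\alpha<\dfrac{d(\beta-1)}{d+2}$ | $\dfrac{\alpha+2\beta+\gamma_2}{d+2\gamma_2}$ |

For the full class $\mathcal P$ we also have an upper bound at every smoothness. Write $\bar t=\min(t,1)$, and let $\bar\theta$ be (2) with $\gamma$ replaced by $\bar\gamma=\bar\beta+\max(\bar\alpha,\bar\beta)$.

**Theorem 3.3** *For all $\alpha,\beta>0$, we have $cN^{-\theta}\le\mathcal R_N(\mathcal P)\le CN^{-\bar\theta}$. In particular, $\mathcal R_N(\mathcal P)=O(N^{-1/2})$ if and only if $\alpha+2\beta\ge d/2$.*

Compare this with the noise level itself. For an unknown rough density and $\beta<d/4$, Aronow and Lopatto [2] show that the best exponent for a single variance is $4\beta/(d+4\beta)$ if $\beta\le1$, and $2(\beta+1)/(d+4)$ if $\beta>1$. These are the values of $\bar\theta$ at $\alpha=0$, and $\bar\theta$ is strictly larger for every $\alpha>0$. Thus any smoothness of the drift makes the change polynomially easier to estimate than the level.

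### 3.3 Estimating the Change

We outline where the exponent comes from. Divide the input space into cells of side $H\approx N^{-1/d}$, each holding a few examples. Removing a polynomial from each of the three factors in (1) leaves a bias of order $H^{S}$. This is at most $N^{-1/2}$ when $S\ge d/2$.

To do better when $S<d/2$, we use pairs of inputs at distance $uH$, with $u\ll1$. There are about $Nu^d$ of them. A close pair improves two of the three factors, and we may choose which two. The error becomes

$$H^{S}u^{\gamma}+(Nu^d)^{-1/2}, \tag{3}$$

and optimizing over $u$ gives (2). Improving one drift factor and one target factor gives $\gamma=\alpha+\beta$. Improving both target factors gives $\gamma=2\beta$, unless the drift is much rougher than the target. In that case a further error appears, which triples of examples can only partly remove. This is the third regime.

For the lower bound, we correlate the drift with the square of the target so that a single example seems to come from a noisier period. At any one scale, pairs or triples of examples would expose this correlation. We therefore superpose correlations at many scales, with signs that make their effects on pairs cancel.

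## 4 Application to Market Indicators

Table 1 compares the exponents guaranteed by four methods. The first substitutes rate-optimal learners for $f$ and $r$ into (1), which gives $\frac{\alpha}{2\alpha+d}+\frac{2\beta}{2\beta+d}$. The second estimates each variance separately. The third treats $\mathbb E[y^2\mid x,a]=f(x)^2+\sigma_0^2+a\Delta$ as a partially linear model, for which second-order methods [4] give $\frac{2\alpha+2\beta}{d+2\alpha+2\beta}$.

| $d$ | $\alpha$ | $\beta$ | Substitution | Separate levels | Second order | Optimal |
|---|---|---|---|---|---|---|
| 5 | 1 | 1 | 0.429 | 0.444 | 0.444 | **0.500** |
| 5 | 1 | 1/2 | 0.310 | 0.286 | 0.375 | **0.438** |
| 10 | 1 | 1 | 0.250 | 0.286 | 0.286 | **0.357** |
| 10 | 1/2 | 1 | 0.212 | 0.286 | 0.231 | **0.321** |

Table 1: *Exponent of $1/N$ in the error for $\Delta$. These are theoretical rates, not measurements.*

The exchange rate experiments in [1] use five indicators. In five dimensions, with Lipschitz target and drift, a change $\Delta$ can be detected from a number of examples of order $\Delta^{-2}$. This is the order that would be needed if $f$ were known. Measuring the level to the same accuracy takes order $\Delta^{-9/4}$ examples. Our results assume independent examples, so they do not directly cover overlapping windows of a price series.

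## 5 Conclusion

We asked how small a change in noise can be detected when the target is unknown and the inputs drift. The answer is (2), and drift costs nothing in rate exactly when $\alpha+2\beta\ge d/2$.

The closest earlier results concern a single variance. Robins, Li, Tchetgen and van der Vaart [4] used close pairs of inputs, and Shen, Gao, Witten and Han [6] proved matching bounds in one dimension. Aronow and Lopatto [2] and Dobriban, Mukherjee, Robins and Wang [3] treat higher smoothness with rough densities. Theorem B.3 shares their two-scale idea, and adds a contrast of the period labels to gain the third factor. Wornbard, Shen, Meunier and Gretton [9] study semiparametrically efficient inference on noise heterogeneity, whereas our main concern is the regime in which the parametric rate fails.

The estimator of Theorem B.2 is a higher-order U-statistic of the kind developed in [4], and used by Kerkyacharian and Picard [8] for cubic functionals of a density. The minimax rates in [5] and [8] are governed by a quadratic remainder. Here that remainder vanishes, which is why the exponents differ. In the lower bound, matching Gaussian moments with bounded coefficients follows Wang, Brown, Cai and Levine [7]. To our knowledge, the cancellation across scales in Theorem B.6 is new.

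One case remains open. If $p_0$ is unknown and rough, $\max(\alpha,\beta)>1$, and $\alpha+2\beta<d/2$, then the two bounds in Theorem 3.3 do not meet.

## Appendix

## A Definitions

Put $q=\lceil\max(\alpha,\beta)\rceil$ and $\mu=\min(\alpha,\beta)$. Lebesgue norms are taken over products of unit cubes and are written $\|\cdot\|_{L^p}$.

**Definition A.1** *For $t>0$ let $k=\lceil t\rceil-1$. The norm $\|g\|_t$ is the largest supremum norm of a derivative of $g$ of order $0,\dots,k$, plus the largest $(t-k)$-Hölder constant of a derivative of order $k$.*

For dyadic $w\le1$, partition the unit cube into cubes of side $w$. Let $\Pi_w$ and $P_w$ be the orthogonal projections onto piecewise polynomials of degree at most $q$ and $2q$ respectively. Their kernels are bounded by $Cw^{-d}$, and vanish unless both arguments lie in the same cube. Let $t\le q$. By Taylor's theorem, on each cube *after rescaling it to unit size*,

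$$\|g-\Pi_wg\|_t+\|g-P_wg\|_t\le Cw^t\|g\|_t , \tag{4}$$

where the norm on the right is that of the original function.

**Definition A.2** *The cubic form with kernels $k_1,k_2,k_3$ is*

$$T(r,f)=\int rf^2+\iint k_1(x,x')\,r(x)f(x')^2+\iint k_2(x,x')\,r(x)f(x)f(x')+\iiint k_3(x,x',x'')\,r(x)f(x')f(x'').$$

Fix a smooth radial function $\chi$ that equals $1$ for $|z|\le1$ and $0$ for $|z|\ge2$. Put $B_w(x,x')=\chi((x-x')/w)$. Then $B_vB_w=B_w$ whenever $v\ge2w$.

**Definition A.3** *Let $v\ge w$, and let*

$$G(z,z',z'')=e\Big(\frac{z-z'}v\Big)\,e'\Big(\frac{z''-z'}w\Big),$$

*where $e,e'$ are among the smooth functions $\chi(z)$, $z_i\chi(z)$ and $z_i(\chi(z)-\chi(2z))/|z|^2$. As a function of $(x,x',x'')$, $G(x,x',x'')$ is a block of type I, with capacity $v^\alpha w^{2\beta}$. The functions $G(x'',x,x')$ and $G(x'',x',x)$ are blocks of type II, with capacity $v^\beta w^{\alpha+\beta}$. We call $v$ and $w$ the scales of the block.*

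In the lower bound, $x$ will be the argument of the drift, and $x',x''$ will be arguments of the target.

**Definition A.4** *The trace of a function $\Gamma(x,x',x'')$ is the pair of functions*

$$\operatorname{tr}\Gamma=\big(\,\Gamma(x,x',x'),\ \ \Gamma(x,x,x')+\Gamma(x,x',x)\,\big).$$

## B Proofs of Results

We begin with the upper bounds.

**Lemma B.1** *For each dyadic $u\le1$ there is a cubic form $T$ whose kernels satisfy*

$$\|k_i\|_{L^1}\le C,\qquad \|k_i\|_{L^2}^2\le Cu^{-d},\qquad \int k_1(x,x')\,dx'=-1,$$

*and for which $|T(r,f)|\le Cu^\gamma\,\|r-\Pi_1r\|_\alpha\,\|f-\Pi_1f\|_\beta^2$.*

PROOF: Write $P=P_u$ and $Q=I-P$. We first construct a form $T_0$ that satisfies the two kernel norm bounds and has $|T_0(r,f)|\le Cu^\gamma$ when $\|r\|_\alpha,\|f\|_\beta\le1$.

If $\alpha\ge\beta$, take $T_0=\int r\,Q(f^2)=\int (Qr)\,Q(f^2)$. By (4) this is $O(u^{\alpha+\beta})$, and $\gamma=\alpha+\beta$.

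Suppose $\alpha<\beta$. For a piecewise polynomial $F$ of degree at most $q$ on the cubes of side $u$, define

$$\mathcal C(r,F,g)=\int r\,[P(Fg)-F\,Pg]=\iint P(x,x')\,r(x)g(x')\,[F(x')-F(x)].$$

This vanishes if $r$ or $g$ is also such a piecewise polynomial, because $P$ is self-adjoint and preserves degree $2q$. Let $v$ be the smallest dyadic number with $v\ge u^{2/(d+2)}$, and take

$$T_0=\int r\,[2fQf-Q(f^2)]-2\,\mathcal C(r,\Pi_vf,f).$$

Its kernels are $k_1=P$, $k_2=-2P$ and

$$k_3=-2P(x,x')\,[\Pi_v(x',x'')-\Pi_v(x,x'')].$$

The last is bounded by $Cu^{-d}v^{-d}(u/v)$ and is supported on a set of volume $u^dv^d$. So its $L^1$ norm is bounded, and its squared $L^2$ norm is at most $Cu^{2-d}v^{-d-2}\le Cu^{-d}$.

Write $f_0=\Pi_uf$ and $f_1=f-f_0$. Since $Qf_0=Q(f_0^2)=0$,

$$2fQf-Q(f^2)=2[P(f_0f_1)-f_0Pf_1]+2f_1Qf_1-Q(f_1^2).$$

The last two terms are $O(u^{2\beta})$. With $F=\Pi_uf-\Pi_vf$, the vanishing property of $\mathcal C$ gives

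$$T_0=2\,\mathcal C(r-\Pi_ur,\,F,\,f_1)+O(u^{2\beta}).$$

Apply (4) to both terms of $F=(f-\Pi_vf)-f_1$. The oscillation of $F$ on a cube of side $u$ is at most $Cv^\beta(u/v)^{\bar\beta}$. Hence the first term of $T_0$ is at most $Cu^{\alpha+\beta}v^\beta(u/v)^{\bar\beta}$. This is $O(u^{2\beta})$ if $\beta\le1$ and $O(u^{\gamma_2})$ if $\beta>1$, as required.

In both cases set $T(r,f)=T_0(r-\Pi_1r,\,f-\Pi_1f)$, and expand. Because $\Pi_1$ has a bounded kernel, each resulting kernel term is bounded by a constant, or by a constant times some old $|k_i|$ integrated over a subset of its arguments. The norm bounds therefore persist. The new $k_1$ is the kernel of $-\Pi_1\pm(I-\Pi_1)P$, and this operator sends $1$ to $-1$. ■

**Theorem B.2** *Given a function $\tilde p$ with values in $[K^{-1},K]$, there is an estimator whose root mean squared error on $\mathcal P$ is at most $C(N^{-\theta}+\|\tilde p-p_0\|_\infty)$.*

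PROOF: Let $1/H=\lceil N^{1/d}\rceil$. Rescale the kernels of Lemma B.1 to each cell of side $H$, multiplying $k_1,k_2$ by $H^{-d}$ and $k_3$ by $H^{-2d}$. The resulting kernels on the whole cube vanish unless all arguments share a cell. They have bounded $L^1$ norms, and

$$\|k_1\|_{L^2}^2+\|k_2\|_{L^2}^2\le CNu^{-d},\qquad \|k_3\|_{L^2}^2\le CN^2u^{-d}.$$

The corresponding form is the average over cells of the forms in Lemma B.1. By (4), $|T(r,f)|\le CH^Su^\gamma$.

Write $(x_i',y_i')$ for the examples of period 1 and $(x_j,y_j)$ for those of period 0. Define

$$\hat T=\operatorname*{avg}_i\frac{y_i'^2}{\tilde p(x_i')}+\operatorname*{avg}_{i,j}\frac{k_1(x_i',x_j)y_j^2+k_2(x_i',x_j)y_i'y_j}{\tilde p(x_i')\tilde p(x_j)}+\operatorname*{avg}_{i,\ j\ne l}\frac{k_3(x_i',x_j,x_l)\,y_jy_l}{\tilde p(x_i')\tilde p(x_j)\tilde p(x_l)} .$$

Let $\hat R=\operatorname{avg}_i1/\tilde p(x_i')$, which is at least $1/K$, and put $\hat\Delta=\hat T/\hat R$.

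If $\tilde p=p_0$, then $\mathbb E\hat R=\int r$ and

$$\mathbb E\hat T=T(r,f)+\sigma_1^2\int r+\sigma_0^2\iint k_1(x,x')r(x)=T(r,f)+\Delta\int r .$$

For general $\tilde p$, the $L^1$ bounds show that both means change by at most $C\|\tilde p-p_0\|_\infty$.

Consider an average in $\hat T$ whose summands involve $n$ examples and a kernel $k$. Condition a summand on $m\ge1$ of its examples. Each remaining input is integrated over one cell, so by Cauchy–Schwarz the conditional mean has second moment at most $CH^{d(n-m)}\|k\|_{L^2}^2$. This bounds the covariance of two summands that share $m$ examples. Such pairs form a fraction $O(N^{-m})$ of all pairs. The variance of the average is therefore at most $CN^{-n}\|k\|_{L^2}^2$, and $\operatorname{Var}\hat T\le C/(Nu^d)$.

Since $\operatorname{Var}\hat R\le C/N$ and $|\hat\Delta-\Delta|\le K|\hat T-\Delta\hat R|$, the error is at most a constant times the sum of (3) and $\|\tilde p-p_0\|_\infty$. Choose $u$ dyadic and within a factor 2 of

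$$\min\big\{1,\ N^{-(d-2S)/(d(d+2\gamma))}\big\}. \tag{5}$$

Then (3) is $O(N^{-\theta})$. ■

Taking $\tilde p=p_0$ gives the upper bound in case 1 of Theorem 3.2(b). For case 2, use half of the data to compute a piecewise polynomial density estimate, clipped to $[K^{-1},K]$. Its supremum error has the standard order $(\log N/N)^{s/(2s+d)}$ in root mean square (see [10]), which is $O(N^{-\theta})$. Apply Theorem B.2 to the other half.

In cases 3 and 4 we have $\bar\theta=\theta$, so the next theorem supplies the upper bounds.

**Theorem B.3** $\mathcal R_N(\mathcal P)\le CN^{-\bar\theta}$.

PROOF: Toss $N$ fair coins $a_i\in\{0,1\}$, and at step $i$ take an unused example from period $a_i$. This gives independent triples $(x_i,a_i,y_i)$. Their input density is bounded above and below. The function $\pi(x)=\Pr(a=1\mid x)=r/(1+r)$ satisfies $\|\pi\|_\alpha\le C$ and $c\le\pi\le1-c$. Use cells of side $H$ as before. Let $u$ be a small constant times (5), with $\bar\gamma$ in place of $\gamma$.

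*Good cells.* Fix disjoint small cubes $O_0,\dots,O_D$ in the unit cube, where $D$ is the dimension of the polynomials of degree at most $q$. Choose them so that any points $z_k\in O_k$, $1\le k\le D$, admit Lagrange interpolation polynomials $L_k$ with uniformly bounded coefficients. Call a cell *good* if, after rescaling, it has an input in each of $O_1,\dots,O_D$ and two inputs in $O_0$ at distance at most $u$. Let $M$ be the number of good cells.

A given cell is good with probability at least $cu^d$, so $\mathbb EM\ge cNu^d$. Deleting one input changes $M$ by at most 1. It does so only if that input's cell contains a close pair, which has probability $O(u^d)$. By the Efron–Stein inequality, $\operatorname{Var}M\le CNu^d$. Thus $M\ge cNu^d$ except with probability $C/(Nu^d)$. Condition on inputs for which this holds.

*Contrasts.* In each good cell select $D+2$ examples as above, using only the inputs. For each point $z$ of the close pair, consider the vector representing the functional $g\mapsto g(z)-\sum_kL_k(z)g(z_k)$. Let $\ell^-$ be the difference of these two vectors, scaled to unit length. Let $\ell^+$ be their sum, minus its projection on $\ell^-$.

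On the close pair, $\ell^-$ has entries $\pm2^{-1/2}+O(u)$ and $\ell^+$ has entries $1+O(u)$. Their other entries are $O(u)$ and $O(1)$ respectively. The interpolation residual obeys the same bound as in (4). So if $\|g\|_t\le C$ and $t\le q$, then

$$|\ell^+\cdot g|\le CH^t,\qquad |\ell^-\cdot g|\le CH^tu^{\bar t}. \tag{6}$$

Put $(\zeta,\phi)=(\ell^-,\ell^+)$ if $\alpha\ge\beta$, and $(\zeta,\phi)=(\ell^+,\ell^-)$ otherwise. In each good cell compute

$$Z=\zeta\cdot a,\qquad X=\sum_i\ell_i^-\phi_ia_i,\qquad Y=(\ell^-\cdot y)(\phi\cdot y).$$

With overlines denoting averages over good cells, the estimator is

$$\hat\Delta=\frac{\overline{ZY}-\overline Z\,\overline Y}{\overline{ZX}-\overline Z\,\overline X},$$

clipped to $[-K,K]$, and set to zero if it is undefined.

*Error.* Given the inputs, different cells are independent. In each cell,

$$\operatorname{Cov}(Z,X)=\sum_i(\ell_i^-)^2\ell_i^+\,\pi(x_i)(1-\pi(x_i))\ge c,\qquad \mathbb EZ=O(H^\alpha).$$

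So the denominator exceeds $c/2$ except with probability $C/M$.

The number $\ell^-\cdot\phi$ is the same in all cells, namely 0 or 1. Put $R=Y-\Delta X-\sigma_0^2\,\ell^-\cdot\phi$. The numerator minus $\Delta$ times the denominator then equals $\overline{ZR}-\overline Z\,\overline R$. Given also the coins, $R$ has mean $\kappa=(\ell^-\cdot f)(\phi\cdot f)$, which does not depend on them. Hence $\mathbb E[ZR]=(\zeta\cdot\pi)\kappa$. Since $Z$ is bounded and $R$ has bounded second moment, the root mean square of $\overline{ZR}-\overline Z\,\overline R$ is at most

$$2\max|\zeta\cdot\pi|\,\max|\kappa|+CM^{-1/2}\le CH^Su^{\bar\gamma}+C(Nu^d)^{-1/2},$$

by (6). The exceptional events add at most $C/(Nu^d)$ to the mean squared error. The choice of $u$ completes the proof. ■

We now turn to the lower bound. For an integer $J$, let $\rho$ be a distribution on a bounded interval $[-b,b]$ whose first $J$ moments are standard normal. Gauss–Hermite quadrature provides one. Let $\rho_s$ be the distribution proportional to $e^{s\xi}\rho(d\xi)$.

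**Lemma B.4** *Let $|s|\le\eta\le1$. Let $\varphi_t$ be probability densities with $\|\partial_t^k\varphi_t\|_{L^1}\le C\eta^k$ for $k\le J+1$. If $\xi\sim\rho_s$ and $g$ is standard normal, then*

$$\|\mathbb E\varphi_\xi-\mathbb E\varphi_{s+g}\|_{L^1}\le C_J\,\eta^{J+1}.$$

*If $g$ is conditioned on $|g|\le\log N$, the hypothesis is needed only for $|t|\le1+\log N$, and the bound increases by less than any power of $1/N$.*

PROOF: The moment generating function of $\rho$ agrees with $e^{s^2/2}$ to order $J$ at zero. Differentiating $k\le J$ times shows that the $k$th moments of $\xi$ and $s+g$ differ by $O(\eta^{J+1-k})$. Expand $\varphi_t$ to order $J$ at $t=0$. The $k$th coefficient has norm $O(\eta^k)$, and the remainder has norm $O(\eta^{J+1}|t|^{J+1})$. This proves the bound. The conditioning changes each fixed moment by less than any power of $1/N$. ■

We will apply the lemma to mixtures of Gaussians with covariance at least $I/2$. Every partial derivative of fixed order of such a density has bounded $L^1$ norm, independently of the dimension. The hypothesis therefore holds if $t$ shifts the mean by $t\mathbf v$ with $\sum_j|\mathbf v_j|\le\eta$. It also holds if $t$ shifts the covariance by $tA$ with $\sum_{j,l}|A_{jl}|\le\eta$, since then $\partial_t=\frac12\sum A_{jl}\partial_j\partial_l$.

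For $S<d/2$, let $H=N^{-1/d}$, let $u$ be given by (5), and put $h=uH$ and $\delta=N^{-\theta}$. Then $u\to0$ and

$$\delta=H^Su^\gamma,\qquad N^2\delta^2h^d=1. \tag{7}$$

**Proposition B.5** *Let $S<d/2$. Suppose $\Gamma=\sum_n\lambda_nG_n$ is a combination of at most $C\log N$ blocks with scales in $[h,H]$, such that*

1. $\operatorname{tr}\Gamma=(B_h,2B_h)$,
2. $\|\Gamma\|_{L^2}^2\le CH^dh^d$,
3. $\sum_n\big(\delta|\lambda_n|/\operatorname{cap}G_n\big)^{1/3}\le C$, *where* $\operatorname{cap}$ *denotes capacity.*

*Then Theorem 3.2(a) holds.*

PROOF: We construct two priors, one with $\Delta=0$ and one with $\Delta$ of order $\delta$, under which the data have nearly the same law.

*Step 1: Separating the variables.* Let $\psi$ be smooth and supported in $(-1,1)^d$, with integer translates summing to one. For each $e$ in Definition A.3, a Fourier series multiplied by cutoff functions gives

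$$\psi(z')\,e(z-z')=\sum_{k\ge1}c_kE_k(z)E_k'(z').$$

Here $E_k,E_k'$ are real and supported in $[-4,4]^d$, their derivatives up to order $q$ are bounded by 1, and $c_k$ decays faster than any power of $k$. Sum over translates and rescale. Doing this for both factors of a block gives

$$G(z,z',z'')=\sum_{k,k'}c_kc'_{k'}\sum_\nu U_\nu(z)\sum_{\omega\in\Omega_\nu}V_\omega(z')W_\omega(z'').$$

The functions $U_\nu$ have scale $v$. The functions $V_\omega,W_\omega$ have scale $w$, and $V_\omega$ is the product of the two factors depending on $z'$. We keep only terms in which this product is nonzero somewhere on the unit cube. For fixed $k,k'$, the supports then have bounded overlap, counting multiplicity. All functions belonging to one $\nu$ are supported in a common cube of side $CH$.

Discard the terms with $k>N$ or $k'>N$. This changes $\Gamma$ by $O(N^{-10})$ uniformly. Since $h^{-d}\le N^2$, it leaves at most $N^5$ functions. From now on, $\nu$ also records $n,k,k'$. For type II blocks, exchange the names $V,W$ if necessary, so that $V$ is the function of $x$.

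Call the functions of $x$ *input functions*, and the others *target functions*. For a small constant $c_0$, put

$$t=c_0\big(\delta|\lambda_nc_kc'_{k'}|/\operatorname{cap}G_n\big)^{1/3}.$$

Multiply each input function by $t$ times its scale to the power $\alpha$, and each target function by $t$ times its scale to the power $\beta$. Absorb signs into $W$. We obtain

$$c_0^3\delta\,\Gamma(x,x',x'')=\sum_{\rm I}U_\nu(x)V_\omega(x')W_\omega(x'')+\sum_{\rm II}V_\omega(x)W_\omega(x')U_\nu(x'')+O(N^{-10}). \tag{8}$$

By condition 3, the numbers $t$ sum to at most $Cc_0$ over $n,k,k'$. Hence a combination of input functions with coefficients in $[-1,1]$ has $\|\cdot\|_\alpha\le Cc_0$, and such a combination of target functions has $\|\cdot\|_\beta\le Cc_0$. Moreover, the absolute values of all the functions sum to at most $CH^\mu$ at every point.

*Step 2: The priors.* Put $\eta=H^{\mu/2}$, and fix $J$ with $\eta^J\le N^{-6}$. Let $\tau_0=1/(2b)$ and $\tau=\pm\tau_0$. Take independent variables $\xi_\nu,\xi_\omega,\xi'_\omega$ with law $\rho$. For $\omega\in\Omega_\nu$, give $U_\nu,V_\omega,W_\omega$ the respective coefficients

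$$\xi_\nu,\qquad \xi_\omega,\qquad \tau\xi_\nu\xi_\omega+\sqrt{1-\tau^2\xi_\nu^2}\ \xi'_\omega .$$

Let $m$ be the resulting sum of input functions and $f$ the sum of target functions. Use Gaussian noise, and set

$$r=\frac{e^m}{\int e^mp_0},\qquad \sigma_0^2=1,\qquad \sigma_1^2=1+2(\tau_0-\tau)c_0^3\delta .$$

For small $c_0$, every such problem is in $\mathcal P$. The two signs of $\tau$ give $\Delta=0$ and $\Delta=4\tau_0c_0^3\delta$.

Finally, reweight the joint law of the variables in proportion to $(\int e^mp_0)^N$. This defines the two priors, and it cancels the normalizing constant in the likelihood of the inputs.

Index all $2N$ examples together, with periods $a_i$. Since $m$ does not involve $\tau$, the inputs have the same law under both priors. Given the inputs, all the variables are independent. The coefficient of an input function $F$ has law $\rho_s$ with $s=\sum_ia_iF(x_i)$. We write this number as $s_\nu$ in type I and $s_\omega$ in type II. Every other variable has law $\rho$.

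*Step 3: Replacing the variables by Gaussians.* With probability $1-o(1)$, each cube of side $CH$ contains $O(\log N)$ inputs. Fix such inputs, and identify each function with its vector of values. Define

$$A_\nu=\sum_{\omega\in\Omega_\nu}(V_\omega W_\omega^T+W_\omega V_\omega^T)\ \ \text{(type I)},\qquad R_\nu=\sum_{\omega\in\Omega_\nu}s_\omega W_\omega\ \ \text{(type II)}.$$

By Step 1, each of the following is $O(H^\mu\log^2N)$, and hence $o(\eta)$:

- every $|s|$;
- the sum of the absolute entries of any $U_\nu$, $V_\omega$, $W_\omega$, $R_\nu$ or $A_\nu$;
- every row sum $\sum_\nu\sum_l|(A_\nu)_{jl}|$.

For fixed $(\xi_\nu)$, the variables $\xi_\omega,\xi'_\omega$ enter the mean of $y$ linearly. Using Lemma B.4, replace them one at a time by normal variables of variance one. Their means are $s_\omega$ for the $\xi_\omega$ of type II, and zero otherwise. After integrating them out, $y$ is Gaussian given $(\xi_\nu)$, with mean

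$$\sum_{\rm II}\xi_\nu(U_\nu+\tau R_\nu)$$

and covariance

$$\operatorname{diag}(\sigma_{a_j}^2)+\sum_{\rm I}V_\omega V_\omega^T+\sum_{\rm I,\,II}W_\omega W_\omega^T+\tau\sum_{\rm I}\xi_\nu A_\nu .$$

This covariance is at least $I/2$ whenever all type I variables satisfy $|\xi_\nu|\le1+\log N$.

Apply Lemma B.4 again. Replace each $\xi_\nu$ of type II by a standard normal. Replace each $\xi_\nu$ of type I by $s_\nu+\operatorname{sign}(\tau)g_\nu$, where $g_\nu$ is a standard normal conditioned on $|g_\nu|\le\log N$. The sign does not affect its law. The total variation cost of all the replacements is $O(N^5\eta^{J+1})+o(1)=o(1)$.

Now integrate out the variables of type II. Given $(g_\nu)$, the vector $y$ is centered Gaussian with covariance $\Sigma+\tau D\succeq I/2$, where $\Sigma$ is the same for both signs of $\tau$ and

$$D=\sum_{\rm I}s_\nu A_\nu+\sum_{\rm II}(U_\nu R_\nu^T+R_\nu U_\nu^T)-2c_0^3\delta\operatorname{diag}(a).$$

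By Pinsker's inequality, these two Gaussians are within total variation $C\|D\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

*Step 4: The size of $D$.* Condition 1 gives $\Gamma(x,x,x)=1$. So in (8), the terms that use one example three times cancel the diagonal part of $D$. This leaves

$$D_{jl}=c_0^3\delta\sum_{i:\ \text{not }i=j=l}a_i\big[\Gamma(x_i,x_j,x_l)+\Gamma(x_i,x_l,x_j)\big]+O(N^{-9}).$$

Given $m$, the inputs are independent with bounded densities. By condition 1, a diagonal entry is at most $Cc_0^3\delta\sum_{i\ne j}|B_h(x_i,x_j)|$ in absolute value, up to the negligible remainder. The terms $i\in\{j,l\}$ of an off-diagonal entry are at most $Cc_0^3\delta|B_h(x_j,x_l)|$. As $Nh^d\le1$, these together contribute at most $Cc_0^6\delta^2N^2h^d$ to $\mathbb E\|D\|_F^2$.

The terms with three distinct indices contribute at most

$$Cc_0^6\delta^2\Big[N^3\|\Gamma\|_{L^2}^2+N^4\iint\Big(\int|\Gamma|\,dx\Big)^2dx'dx''\Big].$$

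For fixed $x',x''$, the support in $x$ has volume $O(1/N)$. By Cauchy–Schwarz, the second term is at most a constant times the first. Condition 2 and (7) now give $\mathbb E\|D\|_F^2\le Cc_0^6$.

The two laws of the data are therefore within total variation $Cc_0^3+o(1)$. This is below $0.1$ for small $c_0$. ■

It remains to construct $\Gamma$.

**Theorem B.6** *Theorem 3.2(a) holds for all $\alpha,\beta>0$.*

PROOF: If $S\ge d/2$, take $f=0$ and $r=1$, and compare $\sigma_1^2=1$ with $\sigma_1^2=1+cN^{-1/2}$. The Kullback–Leibler divergence is $O(c^2)$, which proves the claim.

Let $S<d/2$. For $v\ge2w$ define the blocks

$$\mathrm I_{v,w}=B_v(x,x')B_w(x',x''),\qquad \mathrm{II}_{v,w}=B_v(x'',x)B_w(x,x').$$

Since $B_vB_w=B_w$,

$$\operatorname{tr}\mathrm I_{v,w}=(B_v,\,2B_w),\qquad \operatorname{tr}\mathrm{II}_{v,w}=(B_w,\,B_v+B_w).$$

*Case $\gamma=\gamma_1$.* Put $v_l=16^{-l}H$ and $w_l=8^lh$. Let $L$ be the last index with $v_L\ge4w_L$, so that $v_L\le Cw_L$. Define

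$$\Gamma_1=\sum_{l=0}^L\mathrm I_{v_l,w_l}-\sum_{l=1}^L\mathrm I_{v_{l-1},w_l},\qquad \Gamma_2=\sum_{l=0}^L\mathrm{II}_{v_l/2,\,w_l}-\sum_{l=1}^L\mathrm{II}_{v_{l-1}/2,\,w_l}.$$

The traces telescope:

$$\operatorname{tr}\Gamma_1=(B_{v_L},\,2B_h),\qquad \operatorname{tr}\Gamma_2=(B_h,\,B_{v_L/2}+B_h).$$

Therefore

$$\Gamma=\tfrac12\big(\Gamma_1+2\Gamma_2-\mathrm I_{v_L,\,v_L/2}\big)$$

satisfies condition 1 of Proposition B.5.

Assign the last block to level $L$. Each level $l$ then has a bounded number of blocks, with scales comparable to $v_l$ and $w_l$. Their $L^2$ norms are at most $C(v_lw_l)^{d/2}=C2^{-ld/2}(Hh)^{d/2}$, and summing gives condition 2.

Since $v_l\ge w_l$, $\mu+\gamma_1=S$ and $\gamma_1\ge2\mu$, the capacities at level $l$ are at least

$$c\,v_l^{\mu}w_l^{\gamma_1}=c\,2^{(3\gamma_1-4\mu)l}H^Su^{\gamma_1}\ge c\,2^{\gamma_1l}\,\delta .$$

This gives condition 3.

*Case $\gamma=\gamma_2$.* Put $v_l=2^{-l}Hu^{2/(d+2)}$ and $w_l=2^lh$. Let $L$ be the last index with $v_L\ge2w_L$. Then $L\ge1$ and $v_L\le Cw_L$. For $1\le l\le L$ let $D_l=B_{w_l}-B_{w_{l-1}}$, which vanishes near the diagonal, and define

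$$\Lambda_l(z,z',z'')=B_{v_l}(z,z')\,D_l(z',z'')\,\frac{(z-z')\cdot(z''-z')}{|z''-z'|^2}.$$

This function vanishes when $z=z'$ or $z'=z''$, and it equals $D_l$ when $z=z''$. Thus $\Lambda_l(x'',x,x')$ has trace $(D_l,0)$, and $\Lambda_l(x'',x',x)$ has trace $(0,D_l)$. Each is $v_l/w_l$ times a sum of $d$ blocks of type II with scales $v_l,w_l$. It follows that

$$\Gamma=\mathrm I_{w_L,\,w_{L-1}}-\sum_{l=1}^L\Lambda_l(x'',x,x')-2\sum_{l=1}^{L-1}\Lambda_l(x'',x',x)$$

satisfies condition 1.

Assign the first block to level $L$, where $v_L$ and $w_L$ are comparable. The squared $L^2$ norm of each term at level $l$ is at most

$$C(v_l/w_l)^2(v_lw_l)^d=C\,16^{-l}H^dh^d,$$

which gives condition 2. At that level, the capacity of a block divided by the absolute value of its coefficient is at least

$$c\,v_l^{\beta-1}w_l^{\alpha+\beta+1}=c\,2^{(\alpha+2)l}H^Su^{\gamma_2}=c\,2^{(\alpha+2)l}\,\delta ,$$

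which gives condition 3. Proposition B.5 applies in both cases. ■

Thresholding an estimator gives a test, so Theorem B.6 implies the lower bounds in Theorems 3.2(b) and 3.3. When $p_0$ is not prescribed, take it to be uniform. This completes the proofs.

## References

[1] Magdon-Ismail, M., Nicholson, A. and Abu-Mostafa, Y. S., "Learning in the Presence of Noise", in *Intelligent Signal Processing*, IEEE Press. Also "Financial Markets: Very Noisy Information Processing", *Proceedings of the IEEE* 86, No. 11, 1998.

[2] Aronow, P. M. and Lopatto, P., "Nearly-Minimax Variance Estimation under Rough Random Design", arXiv:2607.13170, 2026.

[3] Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z., "Improved Variance Estimation in Homoskedastic Nonparametric Random-Design Regression via a Two-Scale Approach", arXiv:2609.08783, 2026.

[4] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A., "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals", *IMS Collections* 2, 2008, pp 335–421.

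[5] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A., "Semiparametric Minimax Rates", *Electronic Journal of Statistics* 3, 2009, pp 1305–1321.

[6] Shen, Y., Gao, C., Witten, D. and Han, F., "Optimal Estimation of Variance in Nonparametric Regression with Random Design", *Annals of Statistics* 48, 2020, pp 3589–3618.

[7] Wang, L., Brown, L. D., Cai, T. T. and Levine, M., "Effect of Mean on Variance Function Estimation in Nonparametric Regression", *Annals of Statistics* 36, 2008, pp 646–664.

[8] Kerkyacharian, G. and Picard, D., "Estimating Nonquadratic Functionals of a Density Using Haar Wavelets", *Annals of Statistics* 24, 1996, pp 485–507.

[9] Wornbard, J., Shen, Z., Meunier, D. and Gretton, A., "Semiparametrically Efficient Inference for Kernel Measures of Noise Heterogeneity", arXiv:2605.27526, 2026.

[10] Giné, E. and Nickl, R., *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press, 2016.
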